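# The Bias of the Empirical Perturbed Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbed variation (PV) of two distributions is the mass that cannot be matched by moves of length at most $\epsilon$. It is estimated by a maximum matching between two samples. We find the exact first-order error of this estimator, for Euclidean distance and every pair of continuous compactly supported densities on $\mathbb R^d$ (Lipschitz when $d=3$). For $d\ge4$ the error is asymptotically deterministic. It equals $n^{-2/(d+1)}$ times a universal constant times an explicit integral over the boundary of the region of discrepancy. For $d=3$ this term shifts the limit law, and for $d\le2$ it is negligible. No uniqueness or regularity of the region is assumed. We deduce that bootstrap confidence intervals for the PV undercover in dimension three and have coverage tending to zero in higher dimensions. A half-sample extrapolation removes the leading bias and gives exact asymptotic coverage in dimension three.

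## 1 Introduction

Harel and Mannor [1] introduced the PV in order to decide from two samples whether their distributions are similar, rather than equal. The same quantity was later found to determine the best accuracy that a classifier can attain under adversarial perturbations [3, 4]. In both uses one computes a matching on the data and needs to know how far the result is from the population value.

The fluctuations of the estimator are of order $n^{-1/2}$ in every dimension [1]. The difficulty is its bias. Harel and Mannor observed that the bias depends on the distributions and may suffer from the dimension, and they proposed to correct it by the bootstrap. This leaves two questions. What is the bias for a given pair of distributions, and does the bootstrap remove it?

We answer both. The bias is created in a layer of thickness $n^{-2/(d+1)}$ around a surface on which mass must travel the full distance $\epsilon$. After a change of coordinates, the matching problem near almost every point of this surface is the same parameter-free problem. Adding up the local contributions gives an exact formula. The formula implies that the bootstrap underestimates the bias by at least a fixed fraction, and it shows how to correct the estimator.

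## 2 The Perturbed Variation and Its Optimal Pairs

Throughout, $P$ and $Q$ have continuous compactly supported densities $p$ and $q$ on $\mathbb R^d$, and these are Lipschitz when $d=3$. Distances are Euclidean and $\epsilon>0$ is fixed. The PV is
$$\mathrm{PV}=\min_\pi\ \pi\{|x-y|>\epsilon\},$$
where $\pi$ ranges over the couplings of $P$ and $Q$.

We observe independent i.i.d. samples $X_1,\dots,X_n\sim P$ (red points) and $Y_1,\dots,Y_n\sim Q$ (blue points), with empirical measures $P_n,Q_n$. Join points of opposite colors at distance at most $\epsilon$. The estimator $\widehat{\mathrm{PV}}$ of [1] is the fraction of red points left unmatched by a maximum matching.

### 2.1 Separated Pairs

Write $d_A$ for the distance to a set $A$.

**Definition 1.** A *pair* $z=(A,B)$ consists of closed sets with $|x-y|\ge\epsilon$ for all $x\in A$, $y\in B$. It is *saturated* if $A=\{d_B\ge\epsilon\}$ and $B=\{d_A\ge\epsilon\}$. Put
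$$V(z)=P(A)+Q(B)-1,\qquad V_n(z)=P_n(A)+Q_n(B)-1,\qquad G_n=V_n-V,$$
and $\Delta(z,\tilde z)=P(A\triangle\tilde A)+Q(B\triangle\tilde B)$.

Every pair is contained in a saturated one. Strassen's duality [2] gives $\mathrm{PV}=\max V$, because the sets $\{d_A=\epsilon\}$ are Lebesgue null. König's theorem gives $\widehat{\mathrm{PV}}=\max V_n$ almost surely. Let $\mathcal O$ be the set of saturated maximizers of $V$. We call the optimal pair *unique* if $\Delta$ vanishes on $\mathcal O\times\mathcal O$.

**Definition 2.** For a saturated pair, let $\Sigma$ be the set of points of $\partial A$ that lie on a closed ball contained in $A$. For $x\in\Sigma$, let $\nu(x)$ be the outer normal of such a ball, and let $Tx=x+\epsilon\nu(x)$, the unique nearest point of $B$. Set
$$K(z)=\epsilon^{-\frac{d-1}{d+1}}\int_{\Sigma\cap\{p>0\}}p(x)^{\frac d{d+1}}\,q(Tx)^{-\frac1{d+1}}\,d\mathcal H^{d-1}(x).\tag{1}$$

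For $z\in\mathcal O$, the map $T$ carries $p\,d\mathcal H^{d-1}$ to $q\,d\mathcal H^{d-1}$ (Lemma 8), so (1) is symmetric in the two distributions.

### 2.2 A Matching Problem Without Parameters

**Definition 3.** For $W\subset\mathbb R^{d-1}$, take independent red and blue Poisson processes of unit intensity on $W\times[-D,D]$. Join a red point $(u,s)$ to a blue point $(\tilde u,\tilde s)$ when
$$s-\tilde s\ge\tfrac12|u-\tilde u|^2 .$$
Let $U(W,D)$ be the expected number of red points left unmatched by a maximum matching, and put
$$\sigma(D)=\lim_{R\to\infty}\frac{U([0,R]^{d-1},D)}{R^{d-1}},\qquad \sigma_d=\lim_{D\to\infty}\sigma(D).$$

## 3 Related Work

Theorem 3 of [1] states an $O(n^{-1/2})$ error bound for the $\ell_\infty$ distance, with a remark that it transfers to other metrics. Our result shows that the Euclidean version is false for $d\ge4$. The argument in [1] repairs a transport plan inside each box of a grid, which need not be possible when the plan moves no mass inside that box.

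The link with adversarial classification is due to Bhagoji, Cullina and Mittal [3] and to Pydi and Jog [4]. Jog [5] bounds the surface area of parallel sets and applies this to the sample complexity of estimating the robust risk. Our Lemma 7(a) is a bound of that kind. García Trillos and Murray [6] derive the first-order condition on a smooth optimal boundary, and Lemma 8(b) is a version without smoothness. The closest work on limit laws is that of Kim and Kwon [7]. Their central limit theorems are centered at the expectation or at a smoothed population value, and they exclude the hard threshold studied here.

For other transport costs, sharp rates follow from the entropy of convex functions [8], and in low dimensions the limit law is the supremum of a Gaussian process over dual solutions [9]. The same methods give our result for $d\le2$ and the bound $O(n^{-2/(d+1)})$ for $d\ge4$. They do not identify the limit, and in dimension three they lose a logarithm. Precise asymptotics of matching costs are known mainly when both samples have the same law [10–13]. The exponent $2/(d+1)$, with a surface integral as the constant, also appears for random polytopes [14].

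Our proof borrows several ideas. We replace an almost optimal set by a more regular one using Ekeland's principle [15], as in the selection principle of [16]. Its local shape is controlled by Caffarelli's perturbation argument for the Monge–Ampère equation [17, 18]. The Efron–Stein linearization in Appendix A.3 follows [19], and the extrapolation in Section 5 is a generalized jackknife [20].

## 4 Analysis

All proofs are in the supplementary material. Let $\mathbb G$ be the centered Gaussian process on $\mathcal O$ with the covariance of $\sqrt n\,G_n$. Put
$$\beta=\sigma_d\sup_{z\in\mathcal O}K(z)\quad(d\ge3),\qquad\beta=0\quad(d\le2).$$

**Theorem 4.** *For $d\ge3$ we have $0<\sigma_d<\infty$ and $\beta<\infty$. As $n\to\infty$:*

1. *If $d\ge4$, then $n^{2/(d+1)}(\widehat{\mathrm{PV}}-\mathrm{PV})\to\beta$ in probability and in mean.*
2. *If $d=3$, then $\sqrt n(\widehat{\mathrm{PV}}-\mathrm{PV})$ converges in law to $\sup_{z\in\mathcal O}\{\mathbb G(z)+\sigma_3K(z)\}$.*
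3. *If $d\le2$, then $\sqrt n(\widehat{\mathrm{PV}}-\mathrm{PV})$ converges in law to $\sup_{z\in\mathcal O}\mathbb G(z)$.*

*If $d\le3$ and the optimal pair $z$ is unique, then*
$$\widehat{\mathrm{PV}}-\mathrm{PV}=G_n(z)+\beta n^{-1/2}+o_P(n^{-1/2}).\tag{2}$$
*For $d\ge3$, we have $\beta>0$ whenever $0<\mathrm{PV}<1$ and the sets $\{p>0\}$, $\{q>0\}$ are connected.*

The slow rate is therefore not confined to worst-case examples. It occurs for every pair covered by the last sentence, however smooth the densities are.

The main difficulty is the upper bound. We have no rate of convergence for the empirical maximizer of $V_n$, so we cannot expand around a population maximizer. We expand instead around a deterministic family of regularized, almost optimal pairs that is small enough for a union bound. In dimension three this requires an improved entropy bound, which holds because all almost optimal boundaries are nearly orthogonal to the displacements of one optimal coupling.

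## 5 Statistical Inference

A bootstrap replicate $\mathrm{PV}^*$ is the estimator computed after resampling $n$ points with replacement from each sample. We assume that the number of replicates tends to infinity and is at most polynomial in $n$. The interval recommended in [1] is the BCa interval [21], for which we allow any acceleration estimate that tends to zero in probability. When the optimal pair $(A,B)$ is unique, put
$$\tau^2=P(A)(1-P(A))+Q(B)(1-Q(B)).$$

**Theorem 5.** *Fix a nominal level $1-\alpha$.*

1. *If $d\le2$, the optimal pair is unique and $\tau>0$, then the coverage of the BCa interval tends to $1-\alpha$.*
2. *If $d=3$, the optimal pair is unique and $\tau,\beta>0$, then the limit superior of its coverage is strictly less than $1-\alpha$.*
3. *If $d\ge4$ and $\beta>0$, then with probability tending to one all replicates $\mathrm{PV}^*$ and all reflections $2\widehat{\mathrm{PV}}-\mathrm{PV}^*$ exceed $\mathrm{PV}$. The percentile, basic and BCa intervals thus have coverage tending to zero.*

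Since the bias is asymptotic to a known power of $n$, it can be removed without knowing $\sigma_d$ or $K$.

**Procedure 1** ($d\ge3$, $n$ even).

1. Split each sample into two halves. Let $\overline{\mathrm{PV}}$ be the average of the estimators computed from the first halves and from the second halves.
2. Output $\displaystyle\widetilde{\mathrm{PV}}=\widehat{\mathrm{PV}}-\frac{\overline{\mathrm{PV}}-\widehat{\mathrm{PV}}}{2^{2/(d+1)}-1}$.
3. Output $\hat\tau^2=a(1-a)+b(1-b)$, where $a,b$ are the fractions of red and blue points in a maximum independent set of the graph on the full samples.

**Corollary 6.** *If $d\ge4$, then $\widetilde{\mathrm{PV}}-\mathrm{PV}=o_P(n^{-2/(d+1)})$. If $d=3$, the optimal pair is unique and $\tau>0$, then $\sqrt n(\widetilde{\mathrm{PV}}-\mathrm{PV})/\hat\tau$ converges in law to $N(0,1)$.*

## 6 Examples

**A shift on the boundary of similarity.** Let $Q$ be $P$ translated by $\epsilon e_d$. Then $\mathrm{PV}=0$ and every pair $(\{x_d\le a\},\{y_d\ge a+\epsilon\})$ is optimal, with
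$$K=\epsilon^{-\frac{d-1}{d+1}}\int_{\{x_d=a\}}p^{\frac{d-1}{d+1}}\,d\mathcal H^{d-1}.\tag{3}$$
Hence $\beta>0$ for $d\ge3$. For $d\ge4$, any test that rejects $\mathrm{PV}=0$ when $\widehat{\mathrm{PV}}>C/\sqrt n$ has type 1 error tending to one.

**A larger shift.** Let $p(x)=f(x_1,\dots,x_{d-1})g(x_d)$, where $g$ is even and strictly decreasing in $|x_d|$ on its support. Let $Q$ be $P$ translated by $(\epsilon+2a)e_d$, with $a>0$ and $g(a)>0$. For any pair, $A$ and $B-\epsilon e_d$ meet in a null set. So $V$ is at most the total variation distance between $P$ and its translate by $2ae_d$. The half-spaces above are the unique pair attaining this bound, and $\beta$ is $\sigma_d$ times (3).

## 7 Discussion

From dimension three on, the bias of the empirical PV is a boundary effect with a universal local structure. Since the optimal adversarial risk with budget $\epsilon/2$ and equal priors is $(1-\mathrm{PV})/2$ [3, 4], Theorem 4 also gives the amount by which its empirical version is too small.

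Our results concern fixed distributions, equal sample sizes and the Euclidean distance. We do not know the value of $\sigma_d$. For $d\ge4$, Procedure 1 removes the leading error, but we do not obtain confidence intervals of length $n^{-1/2}$.

## A Supplementary Material

### A.1 Proof of Theorem 4

We state four lemmas, deduce the theorem, and prove the lemmas in A.2.

**Notation.** By scaling, take $\epsilon=1$. Put $k=d-1$ and $h=n^{-1/(d+1)}$, so that $nh^2=h^{-k}$. Let $\mathbb X$ be a ball containing the $1$-neighborhoods of both supports. Let $\omega(t)$ be $t$ plus the moduli of continuity of $p$ and $q$. Constants $c,C$ depend on $d,p,q$. Constants $C_\rho$ may also depend on the parameter $\rho_0$ introduced below.

Let $\mathcal N(\eta)$ be the set of saturated pairs with $V\ge\mathrm{PV}-\eta$. A saturated pair $z$ is *$\kappa$-optimal* if $V(\tilde z)\le V(z)+\kappa\Delta(z,\tilde z)$ for all pairs $\tilde z$.

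For a saturated pair and small $t>0$ we use the following objects. Primes denote the same objects with $(A,p)$ and $(B,q)$ exchanged.

- For $x\in\Sigma$, $\rho(x)$ is the largest $s\le1$ with $d_B(x-s\nu(x))=1+s$.
- $\mu=p\,\mathcal H^k|_\Sigma$, and $L_t=\{|d_B-1|\le t\}$.
- The *ray* over $x\in\Sigma$ is $\{x+s\nu(x):-\min(t,\rho(x))<s\le t\}$. On it $d_B=1-s$ and $Tx$ is the unique nearest point of $B$, so distinct rays are disjoint.
- For $S\subset\Sigma$, $m_S$ is the image of $\mu|_S\otimes ds$, $|s|\le t$, under $(x,s)\mapsto x+s\nu(x)$.
- $z^s=(A^s,B^s)=(\{d_B\ge1-s\},\{d_A\ge1+s\})$ for $|s|\le\frac12$. This is a pair: for $s>0$, the ball of radius $s$ about any point of $B^s$ lies in $B$, and the case $s<0$ is symmetric.

**Lemma 7.** *(a) In any ball of radius $r\le1$, the set $\{d_B=1\}$ has $\mathcal H^k$-measure at most $Cr^k$, and $L_t$ has volume at most $Ctr^k$ for $t\le\frac12$.*

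*(b) The saturated pairs form a $\Delta$-compact set.*

*(c) Let $d\ge2$, $\eta\ge0$ and $t\le1$. Then $\mathcal N(\eta)$ has a partition into at most $\exp(Ct^{-k/2})$ classes with two properties. Within a class, $d_A$ and $d_B$, truncated to $[\frac12,2]$, vary by at most $t$ at every point of $\mathbb X$. Each class has $\Delta$-diameter at most $Ct$, and at most $Ct\min(1,\eta/t+t)^{1/12}$ if $d=3$.*

**Lemma 8.** *Put $e=\eta+t\omega(t)$ if $z\in\mathcal N(\eta)$, or $e=t(\kappa+\omega(t))$ if $z$ is $\kappa$-optimal.*

*(a) We have $V(z^{\pm t})\ge V(z)-Ce$ and $\mu\{\rho\le t\}\le Ce/t$. The rays cover $L_t$ up to $P$-mass $Ce$. For Borel $S\subset\Sigma$, the restriction of $P$ to the rays over $S$ is within $Ce$ of $m_S$ in total variation. The same holds with primes.*

*(b) If $z$ is $\kappa$-optimal with $\kappa\le\frac12$, and $\lambda=\frac{1+\kappa}{1-\kappa}$, then $\lambda^{-1}\mu'\le T_\#\mu\le\lambda\mu'$. The maps $T$ and $T'$ are mutually inverse almost everywhere.*

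Fix a small $\rho_0>0$. Call $x\in\Sigma$ *good* if $Tx\in\Sigma'$ and $\rho(x),\rho'(Tx),p(x),q(Tx)\ge\rho_0$. Let $\mathcal G$ be the set of good points. For a $\kappa$-optimal pair, Lemmas 7(a) and 8 give
$$\mu(\Sigma\setminus\mathcal G)+\mu'(\Sigma'\setminus T\mathcal G)\le C(\kappa+\omega(\rho_0)).\tag{4}$$
Write $K_S$ for the integral (1) restricted to $S$.

**Lemma 9.** *Let $d\ge3$. Fix $\rho_0$, $D\ge D_0(\rho_0)$ and $\kappa\in[0,1/D]$, and put $t=Dh^2$. For large $n$ and every $\kappa$-optimal $z$, there are a set $\mathcal G\subset S\subset\Sigma$ within distance $D^4h$ of $\mathcal G$, and sets $\Omega\subset L_t$, $\Omega'\subset L_t'$, with the following properties.*

*Let $Z$ be the independence number of the graph on the red points in $\Omega$ and the blue points in $\Omega'$, minus $nP_n(A\cap\Omega)+nQ_n(B\cap\Omega')$. Let $\xi=C_\rho D^{-1/6}+C\kappa D+o(1)$, where $o(1)$ is uniform in $z$. Then:*

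*(a) $(1-\xi)\sigma(\sqrt D)K_S-\xi\le h^k\,\mathbb EZ\le(1+\xi)\sigma_dK_S+\xi$.*

*(b) $\widehat{\mathrm{PV}}\ge V_n(z)+(Z-Y)/n$ for some $Y\ge0$ with $h^k\,\mathbb EY\le\xi$.*

*(c) Every pair $\tilde z$ satisfies*
$$P(\tilde A\setminus\Omega)+Q(\tilde B\setminus\Omega')\le P(A\setminus\Omega)+Q(B\setminus\Omega')+\xi h^2+2\kappa\Delta(z,\tilde z).$$

*(d) The points of $L_t$ within distance $t$ of $L_t\setminus\Omega$ have $P$-mass at most $Ct(\kappa+\omega(\rho_0))$. The same holds with primes.*

**Lemma 10.** *Let $z_n$ be saturated pairs with $V(z_n)\to\mathrm{PV}$. Let $S_n\subset\Sigma(z_n)$ lie within distance $o(1)$ of the good points, with $\rho_0$ fixed. Along a subsequence, $\Delta(z_n,z)\to0$ and $\limsup K_{S_n}\le K(z)$ for some $z\in\mathcal O$.*

**Proof of Theorem 4.** Let $\hat z$ be a saturated maximizer of $V_n$.

For $d=2$, Lemma 7 bounds the $L^1$ bracketing entropy of the sets $A$ and $B$ by $Ct^{-1/2}$. For $d=1$, these sets meet $\mathbb X$ in boundedly many intervals. In both cases they form Donsker classes [23]. By compactness, $\hat z$ is within $o_P(1)$ of $\mathcal O$. Since $\sup_{\mathcal O}G_n\le\widehat{\mathrm{PV}}-\mathrm{PV}\le G_n(\hat z)$, asymptotic equicontinuity gives part 3 and (2). From now on $d\ge3$.

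*Step 1: chaining.* Consider at most $\exp(bh^{-k})$ functions, where $bh^{-k}\ge1$, with $|f|\le1$ and $P|f|\le ah^2$. Bernstein's inequality gives
$$\mathbb E\max|(P_n-P)f|\le Ch^2(\sqrt{ab}+b).\tag{5}$$
The same bound, with $a=D$, holds for a family of variables $(Z-\mathbb EZ)/n$ from Lemma 9. Indeed, moving one point changes $Z$ by at most $2$, and only if its old or new position is in the corresponding set $\Omega$ or $\Omega'$. The Doob martingale of $Z$ therefore has bounded increments with conditional variances at most $Ct$.

Let $\eta\ge h^2$. Take the partitions of Lemma 7(c) at the levels $t=2^ih^2\le1$, and make them nested by common refinement. Choose a representative in each class, and let $z[t]$ represent the class of $z$. By (5),
$$\mathbb E\sup_z|G_n(z[t])-G_n(z[2t])|\le Ch^2\times\begin{cases}(h^2/t)^{1/4},&d\ge4,\\ \min(1,\eta/t+t)^{1/24},&d=3.\end{cases}\tag{6}$$
This remains true if the empirical processes are restricted to sets determined by the class at level $t$.

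The top level contributes $O(n^{-1/2})$. The difference between $z$ and $z[h^2]$ lies in the sets $L_{h^2},L'_{h^2}$ of the representative, and contributes $O(h^2)$ by (5). Hence
$$\mathbb E\sup_{\mathcal N(\eta)}|G_n|\le Ch^2\bigl(1+\log(\eta/h^2)\bigr).$$
For $z\in\mathcal O$ we have $\mathrm{PV}-V(\hat z)\le G_n(\hat z)-G_n(z)$. Markov's inequality on dyadic ranges of the left side gives
$$\mathbb P\bigl(\hat z\notin\mathcal N(2^ih^2)\bigr)\le C(i+1)2^{-i},\qquad\widehat{\mathrm{PV}}-\mathrm{PV}=O_P(h^2).\tag{7}$$

*Step 2: the lower bound.* Fix $z\in\mathcal O$ and apply Lemma 9(a),(b) with $\kappa=0$. We have $\operatorname{Var}Z\le Cnt=o(h^{-2k})$. By (4) and monotone convergence, $K_{\mathcal G}\to K(z)$ as $\rho_0\to0$. Letting $n\to\infty$, then $D\to\infty$, then $\rho_0\to0$, we obtain
$$\mathbb P\bigl(\widehat{\mathrm{PV}}-\mathrm{PV}\ge G_n(z)+bh^2\bigr)\to1\quad\text{for every }b<\sigma_dK(z).\tag{8}$$
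Since $\operatorname{Var}G_n(z)\le1/n$ for every $z$, (7) and (8) imply $\beta<\infty$. Applied to the first example of Section 6, this shows $\sigma_d<\infty$. Lemma 11 below gives $\sigma_d>0$, so $\sup_{\mathcal O}K<\infty$.

*Step 3: regularization.* By (7), it suffices to prove the upper bound on the event $\hat z\in\mathcal N(\eta)$, where $\eta=C_1h^2$ and $C_1$ is fixed. Constants may now depend on $C_1$.

We use an integer $N$ and powers of two $M_0<M$. Call a term *negligible* if it is bounded by a variable whose expectation, divided by $h^2$, tends to zero when we let $n\to\infty$, $M\to\infty$, $N\to\infty$, $\rho_0\to0$ and $M_0\to\infty$, in this order.

Let $z_j$ be the representatives at level $Mh^2$. Their classes have diameter at most $Cmh^2$, where $m=M$ for $d\ge4$ and $m=M^{11/12}$ for $d=3$. In both cases $mM^{-k/2}\to0$. For $\kappa\le1$ put
$$F_j(\kappa)=\max_z\{V(z)-\kappa\Delta(z,z_j)\}-V(z_j)\in[0,\eta].$$
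The objective does not decrease when a pair is enlarged, so Lemma 7(b) provides a saturated maximizer $z(\kappa)$. It is $\kappa$-optimal by the triangle inequality, and it lies in $\mathcal N(\eta)$. Moreover,
$$F_j(\kappa/2)-F_j(\kappa)\ge\tfrac\kappa2\Delta(z(\kappa),z_j).$$
So one of the values $\kappa=2^{-i}/(N^2m)$, $0\le i<N^2$, satisfies $\kappa\Delta(z(\kappa),z_j)\le2\eta/N^2$. For this value put $z_j^\circ=z(\kappa)$, $D=1/(N\kappa)$ and $t=Dh^2$. Then, for every $z$ in class $j$,
$$\kappa D=1/N,\qquad Nm\le D\le N2^{N^2}m,\qquad\eta+\Delta(z,z_j^\circ)\le Ct/N.\tag{9}$$

Apply Lemma 9 to each of the deterministic pairs $z_j^\circ$, obtaining $S_j,\Omega_j,\Omega'_j,Z_j$. By (5) with $a=N2^{N^2}m$ and $b=CM^{-k/2}$, the following are negligible:
$$\max_j|Z_j-\mathbb EZ_j|/n,\qquad\max_j|G_n(z_j^\circ)-G_n(z_j)|.\tag{10}$$

*Step 4: the noise outside the layer.* Let $j$ be the class of $\hat z$, and drop the index from $z^\circ,S,\Omega,\Omega',Z$. We claim that
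$$(P_n-P)\bigl((1_{\hat A}-1_{A^\circ})1_{\Omega^c}\bigr)\tag{11}$$
is negligible. The same proof applies to the blue sample.

Let $t_0=M_0h^2$ and $\bar z=\hat z[t_0]$. Passing from $z^\circ$ to $z_j$ costs a negligible amount, as in (10). So does passing from $z_j$ to $\bar z$, by (6). What remains is at most $(P_n+P)(E)$, where $E=(L_{t_0}(\bar z)\setminus\Omega)\cap\operatorname{supp}p$. By (5), it suffices to show that $P(E)$ is negligible uniformly over the classes.

Let $E^+$ be the $t/8$-neighborhood of $E$. For large $M$ it lies in $L_{t/4}(\bar z)$. We split it into two parts.

- A point of $E^+\cap L_{t/2}(z^\circ)$ is within $t/8$ of $L_t(z^\circ)\setminus\Omega$. By Lemma 9(d), these points have mass at most $Ct(\kappa+\omega(\rho_0))$.
- For the rest, apply Lemma 8(a) to $\bar z$ at thickness $t/4$. A ray of full length $t/2$ that meets the complement of $L_{t/2}(z^\circ)$ lies entirely inside or entirely outside $A^\circ$, so half of it lies in $\bar A\triangle A^\circ$. This part has mass at most $C(\Delta(\bar z,z^\circ)+\eta+t\omega(t))$.

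By (9), $P(E^+)\le Ct(1/N+\omega(\rho_0))$.

Now cover $E$ by balls of radius $t/8$ centered at a maximal $t/8$-separated subset. The concentric balls of half the radius are disjoint and lie in $E^+$. By Lemma 7(a) there are at most $Ct^{-k}$ of them, and $E$ has volume at most $Ct_0t^k$ in each covering ball. Therefore
$$P(E)\le C\frac{t_0}tP(E^+)+Ct_0\omega(t)\le CM_0h^2\bigl(1/N+\omega(\rho_0)\bigr),$$
which proves the claim.

*Step 5: conclusion.* The sample points of $\hat z$ in $\Omega$ and $\Omega'$ form an independent set. Lemma 9(c) and Step 4 therefore give $V_n(\hat z)\le V_n(z^\circ)+Z/n$ up to a negligible term. By Lemma 10 there are $z_j^*\in\mathcal O$ with $\Delta(z_j^\circ,z_j^*)=o(1)$ and $K_{S_j}\le K(z_j^*)+o(1)$, uniformly in $j$. With (10) and Lemma 9(a),
$$\widehat{\mathrm{PV}}-\mathrm{PV}\le G_n(z_j)+\sigma_dK(z_j^*)h^2+\text{negligible}.\tag{12}$$

If $d\ge4$, then $\max_j|G_n(z_j)|$ is negligible by (6). So (8) and (12) give convergence in probability. Convergence in mean follows since $\operatorname{Var}\widehat{\mathrm{PV}}\le C/n$.

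If $d=3$, fix $t_1>0$ and partition $\mathcal O=\mathcal N(0)$ at level $t_1$. From each class choose a pair whose $K$ is within $t_1$ of the supremum over the class. Call the resulting finite set $\mathcal O_1$, and let $z_j^1\in\mathcal O_1$ be in the class of $z_j^*$.

Chain from $z_j$ up to the dyadic level in $(t_1/2,t_1]$. The representative reached is within $Ct_1^{13/12}+o(1)$ of $z_j^1$, and there are at most $e^{C/t_1}$ such couples. By (5) and (6),
$$\mathbb E\max_j|G_n(z_j)-G_n(z_j^1)|\le Ch^2\bigl(M^{-1/24}+t_1^{1/24}+o(1)\bigr).$$
Thus (8) and (12) show that $\sqrt n(\widehat{\mathrm{PV}}-\mathrm{PV})-\max_{\mathcal O_1}(\sqrt nG_n+\sigma_3K)$ tends to zero in probability as $n\to\infty$ and then $t_1\to0$. By Lemma 7(c), the $L^2$ entropy of $\mathcal O$ at radius $\delta$ is $O(\delta^{-24/13})$, so $\mathbb G$ has bounded, uniformly continuous paths. The finite-dimensional central limit theorem now gives part 2. When the optimal pair is unique, $G_n$ is almost surely constant on $\mathcal O_1$, which gives (2).

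Finally, suppose that $0<\mathrm{PV}<1$ and both positivity sets are connected. An optimal pair has $1<P(A)+Q(B)<2$, so without loss of generality $0<P(A)<1$. Then $\{p>0\}$ contains a polygonal path from $\{d_B<1\}$ to $\{d_B>1\}$. For small $t$, every small translate of this path has length at least $2t$ in $L_t$. Fubini's theorem gives $P(L_t)\ge ct$. By Lemma 8, $\mu\ne0$, and so $K>0$. ∎

### A.2 Proofs of Lemmas 7–10

We begin with three geometric facts.

First, let $|\nu|=1$, $0<r\le1$ and $0\le\delta\le1$. Expanding squares gives
$$|x-y|\le1+\delta,\quad|x-r\nu-y|\ge1+r-\delta\quad\Longrightarrow\quad|y-x-\nu|^2\le C\delta/r.\tag{13}$$

Second, let $x_0\in\Sigma$, $y_0=Tx_0$, $\rho=\rho(x_0)$ and $\nu=\nu(x_0)$. For $x\in A$ and $y\in B$ we have $|x_0-\rho\nu-y|\ge1+\rho$ and $|x-y_0|\ge1$. These say that $2\langle\nu,y-y_0\rangle\ge-|y-y_0|^2/(1+\rho)$ and $2\langle\nu,x-x_0\rangle\le|x-x_0|^2$. Hence
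$$|x-y|^2-1\ge\tfrac\rho2|y-y_0|^2-2|x-x_0||y-y_0|.\tag{14}$$

Third, by (13), every unit ball centered in $B$ that comes within $c\rho$ of $x_0$ has its center close to $y_0$. Within distance $c\rho$ of $x_0$, the set $A$ is therefore the region below an infimum of spherical caps over $\nu^\perp$. This infimum is uniformly Lipschitz and semiconcave. By Alexandrov's theorem, almost every point of its graph lies in $\Sigma$. We call it the *local graph* at $x_0$.

**Proof of Lemma 7, except for the case $d=3$ of (c).**

(a) If $y,\tilde y$ are nearest points of $B$ to $x,\tilde x$, then $\langle x-\tilde x,y-\tilde y\rangle\ge0$. Hence, for $0\le a<1$,
$$|(1-a)(x-\tilde x)+a(y-\tilde y)|\ge(1-a)|x-\tilde x|.\tag{15}$$
We may assume $r\le\frac14$. Take the part of a level set $\{d_B=s\}$, $s\ge\frac12$, in the given ball, and move it a distance $s'\le r$ toward nearest points of $B$. The image lies in $\{d_B=s-s'\}$ and in the doubled ball, and by (15) it has at least $2^{-k}$ times the original measure. Integrating over $s'$ by the coarea formula bounds the original measure by $Cr^k$. Integrating over $s$ gives the volume bound.

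(b) Along a subsequence, $d_{A_n}$ and $d_{B_n}$ converge locally uniformly to $d_{A_\infty}$ and $d_{B_\infty}$, where $(A_\infty,B_\infty)$ is a pair of possibly empty sets. Put $A=\{d_{B_\infty}\ge1\}$ and $B=\{d_A\ge1\}$. This pair is saturated, and
$$\{d_{A_\infty}>1\}\subset B_\infty\subset B\subset\{d_{A_\infty}\ge1\}.$$
The level sets involved are null, so $1_{A_n}\to1_A$ and $1_{B_n}\to1_B$ almost everywhere.

(c) Cover the $2$-neighborhood of $\mathbb X$ by finitely many cubes of diameter $\frac14$. It suffices to approximate $\max(d_{B_i},\frac12)$ for each nonempty part $B_i$ of $B$ in a cube. This function is $\frac12$ plus the distance to the union of the balls of radius $\frac12$ centered in $B_i$. That union is star-shaped about the center of the cube, with radial function in $[\frac38,\frac58]$.

Inversion about the center maps its complement to an intersection of balls, so the reciprocal of its radial function is the radial function of a convex body. Convex bodies in a bounded region have Hausdorff entropy $O(t^{-k/2})$ [22]. Our bodies contain a fixed ball, so Hausdorff distance controls their radial functions. This gives the partition, after treating $A$ in the same way. The diameter bound $Ct$ follows from (a). ∎

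**Proof of Lemma 8.**

(a) Let $P_{\rm out}$ and $P_{\rm in}$ be the restrictions of $P$ to $L_t\setminus A$ and $L_t\cap A$. Let $m_{\rm out}$ and $m_{\rm in}$ be the parts of $m_\Sigma$ with $0<s\le t$ and $-\min(t,\rho)<s\le0$.

Let $s>0$. By (15), the map $x\mapsto x+s\nu(x)$ multiplies distances by at least $1-s$. Also by (15), $x\mapsto x-s\nu(x)$ is $(1+s)$-Lipschitz on $\{\rho\ge s\}$, and it maps this set onto $\{d_B=1+s\}$. The coarea formula and Lemma 7(a) give
$$m_{\rm out}\le P_{\rm out}+\mathrm{err},\qquad P_{\rm in}\le m_{\rm in}+\mathrm{err},\tag{16}$$
where err is a positive measure of mass at most $Ct\omega(t)$. Writing $|\cdot|$ for total mass,
$$|P_{\rm out}|-|P_{\rm in}|=(|P_{\rm out}|-|m_{\rm out}|)+\int(t-\rho)_+\,d\mu+(|m_{\rm in}|-|P_{\rm in}|).$$
By (16), the right side is at least
$$\|P_{\rm out}-m_{\rm out}\|+\int(t-\rho)_+\,d\mu+\|m_{\rm in}-P_{\rm in}\|-Ct\omega(t).$$
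The left side plus its primed version equals $V(z^t)+V(z^{-t})-2V(z)$. Under either hypothesis $V(z^{\pm t})\le V(z)+Ce$. All the claims follow, using the same bound at $2t$ for $\mu\{\rho\le t\}$.

(b) Let $S\subset\Sigma$ be compact. The map $T$ is continuous on $\Sigma$, by uniqueness of nearest points. Add to $A$ the segments $\{x+s\nu(x):x\in S,\ 0\le s\le t\}$, and remove from $B$ the points at distance less than $1$ from them.

As $t\to0$, the removed points lie in $L'_t\cap B$ and approach $T(S)$. By (16), the mass added is at least $t\mu(S)-o(t)$, and the mass removed is at most $t\mu'(TS)+o(t)$. So $\kappa$-optimality gives $\mu(S)\le\lambda\mu'(TS)$. Inner regularity yields $T_\#\mu\le\lambda\mu'$, and symmetrically $T'_\#\mu'\le\lambda\mu$. Whenever $Tx\in\Sigma'$ we have $T'Tx=x$, and vice versa. This gives the remaining claims. ∎

**Proof of Lemma 7(c) for $d=3$.** Here $\omega(t)\le Ct$. Put $\theta=\eta/t+t$, which we may assume is small. Take a class of the partition already constructed and fix a member $z_0=(A_0,B_0)$. For $z$ in the class put $w=d_B-d_{B_0}$. Let $\Lambda=\{1+2t\le d_{B_0}\le1+3t\}$. We first show that
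$$\int_\Lambda|\nabla w|\,dP\le Ct^{3/2}\theta^{1/3}.\tag{17}$$

Let $\pi$ be an optimal coupling, and define
$$g_z(x,y)=\int_0^{5t}\bigl(1_{|x-y|>1}+1-1_{A^{-s}}(x)-1_{B^{-s}}(y)\bigr)\,ds.$$
If $|x-y|\le1$, then at most one $s$ has both $x\in A^{-s}$ and $y\in B^{-s}$. Hence $g_z\ge0$. By Lemma 8(a),
$$\int g_z\,d\pi=\int_0^{5t}(\mathrm{PV}-V(z^{-s}))\,ds\le Ct^2\theta.$$

For $P$-almost every $x\in\Lambda$, let $r_z(x)$ be the largest $r\le\frac12$ with $d_B(x+r\nabla d_B(x))=d_B(x)+r$. By (16) and Lemma 8(a),
$$P(\Lambda\cap\{r_z\le r\})\le Ct\,\mu\{\rho\le r+4t\}+Ct^2\le Ctr\qquad\text{for }r\ge\sqrt{t\theta},$$
where for $r$ bounded away from zero the final bound follows from $P(\Lambda)\le Ct$.

Put $\bar g=\min(t,g_z+g_{z_0})$ and $\bar r=\min(r_z,r_{z_0})$. We claim that $|\nabla w(x)|\le C\sqrt{\bar g/\bar r}$. There are two cases.

- Suppose $\bar g<t$, and write $d_B(x)=1+s_0$, so $t\le s_0\le4t$. Then $|x-y|\le1$ and $d_A(y)=1-s_0-g_z$. The ball of radius $s_0+\bar r$ about $x+\bar r\nabla d_B(x)$ lies in $A$, so its center is at distance at least $1+\bar r-g_z$ from $y$. By (13), $|y-x+\nabla d_B(x)|^2\le C\bar g/\bar r$. The same holds for $z_0$, and the claim follows.
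- Suppose $\bar g=t$. Apply (13) with $\nu=-\nabla d_{B_0}(x)$ and with $x-\nabla d_B(x)$ in place of $y$. Its hypotheses hold with $\delta=2t$, because $|w|\le t$ at $x$ and at $x-\bar r\nu$.

Now integrate against $t^{-1}\pi$ restricted to $x\in\Lambda$. The set $\{\bar r<\sqrt{t\theta}\}$ contributes at most $C\sqrt{t\theta}$. On its complement, $\int\bar r^{-3/4}\le C$ and $\int\bar g^{3/2}\le Ct^{3/2}\theta$. Hölder's inequality gives (17).

Next put $r=\sqrt t\,\theta^{-1/6}\le\theta^{1/3}$. Let $\Gamma$ be the set of $x\in\Sigma(z_0)$ with $\rho(x),p(x)\ge\theta^{1/6}$. By Lemma 8(a), the part of $L_t(z_0)$ farther than $t$ from $\Gamma$ has mass at most $Ct\theta^{1/6}$.

Cover the remainder by cylinders of radius and half-height $2r$, centered at a maximal $r$-separated set of points $x_i\in\Gamma$, with axes $\nu(x_i)$. There are at most $Cr^{-2}$ cylinders and they have bounded overlap. On each of them $p$ is constant up to a factor $2$. By (13), both $\nabla d_B$ and $\nabla d_{B_0}$ are within $C\theta^{1/12}$ of $-\nu(x_i)$ there.

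Using $d_{B_0}$ as the axial coordinate, the part $\Lambda_i$ of $\Lambda$ in cylinder $i$ is thus uniformly bi-Lipschitz equivalent to a disk times an interval. The Poincaré inequality and (17) give constants $c_i\in[-t,t]$ with
$$\sum_i\int_{\Lambda_i}|w-c_i|\,dP\le Crt^{3/2}\theta^{1/3}=Ct^2\theta^{1/6}.$$
Subdivide the class according to the $c_i$, rounded to multiples of $t\theta^{1/12}$. This creates at most $\exp(Cr^{-2}\log(1/\theta))\le e^{C/t}$ subclasses.

Let $z,\tilde z$ be in one subclass. On an axial line of a cylinder, $A\triangle\tilde A$ is a segment. Its length is at most $2|w-\tilde w|(x)+Ct\theta^{1/12}$ for every point $x\in\Lambda_i$ on that line. Averaging over $x$ and summing over $i$ gives $P(A\triangle\tilde A)\le Ct\theta^{1/12}$. Repeat the subdivision for the sets $B$. ∎

The proof of Lemma 9 uses two more lemmas.

**Lemma 11.** *The limit $\sigma(D)$ exists, is nondecreasing, and is positive for $D\ge1$. If $W$ is convex with inradius and diameter of order $D^4$, then $U(W,D)=(\sigma(D)+O(D^{-1/2}))|W|$.*

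*Proof.* The function $U(\cdot,D)$ is subadditive over partitions and at most $2D|W|$, so the limit exists. Edges have horizontal length at most $2\sqrt D$. The defect in additivity is therefore at most the expected number of red points within $2\sqrt D$ of another part. Tile both $W$ and a very large cube by cubes of side $D^2$. The error per unit volume is $O(D^{3/2}/D^2+D\cdot D^2/D^4)$.

The red points with $s\le0$ and the blue points with $s>0$ form an independent set $I_0$. By König's theorem, $U$ is the expected excess of the independence number over $|I_0|$. When $D$ grows, any independent set can be extended by the new points of $I_0$, which gives monotonicity. We may also add to $I_0$ all red points with $0<s<1$ that have no neighbor in it. These have positive density. ∎

**Lemma 12.** *Fix $\rho_0$ and $D\ge D_0(\rho_0)$. For large $n$, let $z$ be $(1/D)$-optimal and let $x_0$ be good. Write $u$ for the projection of $(x-x_0)/h$ onto $\nu(x_0)^\perp$. There is a symmetric matrix $H$ with eigenvalues in $[1/C_\rho,C_\rho]$ and $\det H=p(x_0)/q(Tx_0)$ such that*
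$$\frac{|x+h^2s\nu(x)-T\tilde x-h^2\tilde s\nu(\tilde x)|-1}{h^2}=\tfrac12|u-\tilde u|_H^2-s+\tilde s+O\bigl(D^{-1/6}(1+|u-\tilde u|_H^2)\bigr)$$
*for all $x,\tilde x\in\Sigma$ within $D^{9/2}h$ of $x_0$ and all $|s|,|\tilde s|\le D$. Here $|u|_H^2=u^\top Hu$. In this region, $\mu/h^k$ has density $p(x_0)+o(1)$ in the coordinate $u$.*

*Proof.* It suffices to show that every sequence of pairs and good points has a subsequence on which the conclusion holds. Move $x_0$ to $0$ and $Tx_0$ to $e_d$, and assume $p(x_0)\to\bar p$ and $q(Tx_0)\to\bar q$. Use the coordinates
$$x=\bigl(hu,\ h^2(|u|^2/2-a)\bigr),\qquad y=\bigl(hv,\ 1+h^2(b-|v|^2/2)\bigr).$$
For bounded coordinates,
$$|x-y|=1+h^2(a+b-u\cdot v)+O(h^4).\tag{18}$$

*The limit shape.* The local graphs describe $A$ and $B$ as $\{a\ge\phi_n(u)\}$ and $\{b\ge\psi_n(v)\}$. These functions are uniformly semiconvex. The balls touching from either side give $-o(1)\le\phi_n,\psi_n\le C_\rho|\cdot|^2$ on bounded sets. Along a subsequence they converge locally uniformly to functions $\phi$ and $\psi$.

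By (14), a boundary point with bounded coordinates has its nearest points in the opposite set at bounded coordinates. In particular $\nu\to e_d$ on bounded sets, which gives the claim about the density. By (18), $\phi(u)+\psi(v)\ge u\cdot v$, with equality attained for every $u$ and for every $v$. So $\phi$ and $\psi$ are finite convex conjugates, and $\phi$ is superlinear.

Consider the images of $\mu/h^k$ under $x\mapsto(u(x),v(Tx))$. By (14), bounded $u$ corresponds to bounded $v$ and conversely. A subsequential limit is supported on the graph of $\partial\phi$ and has first marginal $\bar p\,du$. By Lemma 8(b), its second marginal lies between $\lambda^{-1}\bar q\,dv$ and $\lambda\bar q\,dv$, with $\lambda\le1+3/D$. Since $\psi$ is differentiable almost everywhere, it follows that, in the Alexandrov sense,
$$\lambda^{-1}J\le\det\nabla^2\phi\le\lambda J\quad\text{on }\mathbb R^k,\qquad J=\bar p/\bar q.$$

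*Quadratic approximation.* Rescale so that $J=1$. We use the following standard facts [17, 18]. Fix $u_0$ and a height $\ell>0$, and subtract from $\phi$ a supporting affine function at $u_0$. After a volume-preserving linear change of variables centered at $u_0$ and the scaling $\phi\mapsto\phi(\sqrt\ell\,\cdot)/\ell$, the set $\{\phi<1\}$ lies between the centered balls of radii $c$ and $C$. The convex solution $f$ of $\det\nabla^2f=1$ in this set, with boundary value $1$, satisfies $|\phi-f|\le C(\lambda-1)$. On the ball of radius $c/2$ it satisfies $C^{-1}I\le\nabla^2f\le CI$ and $|\nabla^3f|\le C$. These constants depend only on $k$.

Take $\ell=r^2D^{2/3}$ and expand $f$ to second order. For every $u_0$ and $r$ we obtain a quadratic polynomial, with Hessian $H(u_0,r)$ of determinant $J$, that is within $CD^{-1/3}r^2$ of $\phi$ on $\{|u-u_0|_{H(u_0,r)}\le r\}$.

Suppose $|u_1-u_0|_{H(u_0,r)}\le r/2$ and $r/2\le r_1\le r$. On each line through $u_1$, compare second differences over the longest centered segment on which both approximations hold. This gives
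$$H(u_1,r_1)=(1+O(D^{-1/3}))H(u_0,r)$$
as quadratic forms. Put $H=H(0,16D^5)$. Iterating $O(\log D)$ times, we get $H(\tilde u,r)=(1+O(D^{-1/6}))H$ whenever $|\tilde u|_H\le D^5$ and $1/D\le r\le8D^5$.

By convexity, a subgradient $\tilde v$ of $\phi$ at $\tilde u$ is within $CD^{-1/6}r$, in the dual norm, of the gradient of the approximating polynomial at radius $r$. Taking $r=4|u-\tilde u|_H$ gives
$$\phi(u)+\psi(\tilde v)-u\cdot\tilde v=\tfrac12|u-\tilde u|_H^2+O\bigl(D^{-1/6}(1+|u-\tilde u|_H^2)\bigr)$$
for $|u|_H,|\tilde u|_H\le D^5$. Distances below $1/D$ are covered because the left side is nonnegative and increases along half-lines from $\tilde u$.

The case $\tilde u=0$ and the bound $\phi\le C_\rho|u|^2$ bound $H$ from above. Its determinant then bounds it from below. Finally, the displacements $h^2s\nu$ and $h^2\tilde s\nu$ change $a$ and $b$ by $-s+o(1)$ and $\tilde s+o(1)$. So (18) gives the lemma, after multiplying $H$ by $1+o(1)$ to fix its determinant. ∎

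**Proof of Lemma 9.** Put $R=D^4$ and $e=t(\kappa+\omega(t))=(\kappa D+o(1))h^2$. Choose a maximal $Rh/2$-separated set of good points $x_i$. There are at most $C(Rh)^{-k}$ of them. Let $W_i$ be the Voronoi cell of $x_i$ intersected with the closed ball of radius $Rh$ about $x_i$. It is convex and contains the ball of radius $Rh/4$. The union $W$ of the cells contains the $Rh/2$-neighborhood of $\mathcal G$.

Put $S=\Sigma\cap W$ and $S'=\{y\in\Sigma':T'y\in W\}$. Let $\Omega$ be $L_t$ minus the rays over $\Sigma\setminus S$, and let $\Omega'$ be $L'_t$ minus the rays over $\Sigma'\setminus S'$. By Lemma 8, up to total variation $Ce$, the measures $P|_\Omega$ and $Q|_{\Omega'}$ are the images of the single measure $\mu|_S\otimes ds$ under
$$(x,s)\mapsto x+s\nu(x)\qquad\text{and}\qquad(x,s)\mapsto Tx+s\nu(x).\tag{19}$$
The same holds for $L_t\setminus\Omega$ and $L'_t\setminus\Omega'$, with $\Sigma\setminus S$ in place of $S$. We call $x$ the base point.

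(a) Adding or deleting a vertex changes the independence number by at most one. Poissonizing the sample sizes changes $O(\sqrt n\,t)$ of the relevant points on average, and replacing the intensities by the images under (19) changes $O(ne)$. The count subtracted in $Z$ has mean $2nt\mu(S)+O(ne)$. By König's theorem, up to an error $\xi h^{-k}$, $\mathbb EZ$ is therefore the expected number of unmatched red points for two independent Poisson processes of intensity $n\mu|_S\otimes ds$, placed by (19).

Edges join nearby base points. Indeed, let $x\in\Sigma\cap W_i$ and $\tilde x\in\Sigma$, and suppose that $|x-T\tilde x|$ or $|\tilde x-Tx|$ is at most $1+2t$. Applying (14) at $x_i$ and at $Tx_i$ gives $|\tilde x-x_i|\le C_\rho Rh$. Lemma 12 then gives $|x-\tilde x|\le C_\rho\sqrt D\,h$.

Call a point *marginal* if its base point is within this distance of the boundary of its cell. Each cell has on average at most $C_\rho D^{3/2}R^{k-1}$ marginal points. We may thus treat the cells separately.

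In the coordinates of Lemma 12, cell $i$ carries intensity $p(x_i)+o(1)$ on a cylinder of half-height $D$. Its base agrees, up to volume $o(1)$, with a convex set of inradius and diameter of order $R$. Its graph lies between the two graphs defined by
$$s-\tilde s\ge\tfrac12(1\pm\delta)|u-\tilde u|_H^2\pm\delta,\qquad\delta=CD^{-1/6}.$$
A vertical shift of the blue points removes the additive term, and changes $O(\delta R^k)$ points on average. Now substitute
$$u=\ell\,((1\pm\delta)H)^{-1/2}\hat u,\qquad s=\ell^2\hat s,\qquad\ell^{k+2}=(1\pm\delta)^{k/2}\bigl(p(x_i)q(Tx_i)\bigr)^{-1/2}.$$
This gives the model of Definition 3. The volume of the base is multiplied by
$$(1+O(\delta))\,p(x_i)^{\frac d{d+1}}q(Tx_i)^{-\frac1{d+1}},$$
and the half-height by a factor in $[1/C_\rho,C_\rho]$. Apply Lemma 11 and sum over the cells.

(b) Take a maximum independent set among the red points in $\Omega$ and the blue points in $\Omega'$. Add the red points in $A\setminus\Omega$ and the blue points in $B\setminus\Omega'$. Delete the marginal points. Also delete the red points in $L_t$ and the blue points in $L'_t$ that are not on a ray over $x$, respectively $Tx$, for some $x\in\Sigma$ with $Tx\in\Sigma'$. On average at most $\xi h^{-k}$ points are deleted.

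A remaining red point of $\Omega$ is within $t$ of $A$, so its neighbors in $B$ lie in $L'_t$. The same holds with colors exchanged. A remaining edge would thus have base points $x\in S$ and $\tilde x\notin S$, making one endpoint marginal. So the remaining set is independent.

(c) The pair $(\tilde A\cup A^t,\tilde B\cap B^t)$ has value $V(z^t)+P(\tilde A\setminus A^t)-Q(B^t\setminus\tilde B)$. By $\kappa$-optimality and Lemma 8(a),
$$P(\tilde A\setminus A^t)-Q(B^t\setminus\tilde B)\le Ce+\kappa\Delta(z,\tilde z).$$
The same bound holds for $Q(\tilde B\setminus B^{-t})-P(A^{-t}\setminus\tilde A)$. Their sum is the gain of $\tilde z$ over $z$ outside $L_t$ and $L'_t$.

On $L_t\setminus\Omega$ and $L'_t\setminus\Omega'$, use (19). For each $x$, the sets $\{s:x+s\nu\in\tilde A\}$ and $\{s:Tx+s\nu\in\tilde B\}$ share at most one point of $[-t,t]$. So $\tilde z$ has mass at most $2t\mu(\Sigma\setminus S)+Ce$ there. The pair $z$ has mass at least $2t\mu(\Sigma\setminus S)-Ce$ there.

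(d) For large $n$, the rays over $\mathcal G$ are farther than $t$ from those over $\Sigma\setminus S$. By (14), the rays over $T\mathcal G$ are likewise farther than $t$ from those over $\Sigma'\setminus S'$. Now use Lemma 8(a) and (4). ∎

**Proof of Lemma 10.** Take the subsequence and the limit $z$ from the proof of Lemma 7(b). Then $z\in\mathcal O$. We may assume that the good sets are nonempty and converge in Hausdorff distance to a compact set. At a point $x_0$ of this set, $A$ has an inner ball of radius $\rho_0$, and $p(x_0),q(Tx_0)\ge\rho_0$.

By (13), in a fixed small neighborhood of $x_0$ and for all large $n$, the boundaries of $A_n$ and $A$ are local graphs over the same plane, on which $q\circ T\ge\rho_0/2$. These graphs converge uniformly and are uniformly semiconcave, so their gradients converge almost everywhere. The integrand in (1) is a bounded continuous function of the point and the normal there. Dominated convergence and a finite partition of unity give the claim. ∎

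### A.3 Proofs of Theorem 5 and Corollary 6

Put $\gamma=\min(\frac12,\frac2{d+1})$. If $d\le3$, assume that the optimal pair $z=(A,B)$ is unique. Theorem 4 and the bound $\operatorname{Var}\widehat{\mathrm{PV}}\le C/n$ give
$$\mathbb E\widehat{\mathrm{PV}}-\mathrm{PV}=(\beta+o(1))n^{-\gamma}.\tag{20}$$

**Lemma 13.** $0\le\mathbb E(\mathrm{PV}^*-\widehat{\mathrm{PV}})\le(0.97\beta+o(1))n^{-\gamma}$.

**Proof of Theorem 5.** Let $d\ge4$, and let $m^*$ be the mean of $\mathrm{PV}^*$ given the data. By bounded differences, with probability tending to one all replicates are within $C\sqrt{\log n/n}=o(n^{-\gamma})$ of $m^*$. Both $m^*$ and $\widehat{\mathrm{PV}}$ have variance $O(1/n)$. By (20) and Lemma 13, every replicate and every reflection is then at least $\mathrm{PV}+(0.03\beta-o_P(1))n^{-\gamma}$.

Let $d\le3$. Write $V_n^*$ for the bootstrap version of $V_n$, let $(A^*,B^*)$ be a saturated maximizer, and put $R^*=n(\mathrm{PV}^*-V_n^*(z))$. By the uniform law of large numbers, compactness and uniqueness, the mass of $A^*\triangle A$ tends to zero in mean under $P$, under $P_n$ and under the bootstrap measure. The same holds for $B^*\triangle B$.

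View $R^*$ as a function of the data and the resampling indices, which are all independent. Let $W_i$ be the multiplicity of $X_i$ in the resample. Replacing $X_i$ by an independent copy $\tilde X$ lowers $R^*$ by at most
$$W_i\bigl(1_{A^*\triangle A}(X_i)+1_{A^*\triangle A}(\tilde X)\bigr).$$
Replacing a resampling index gives the same bound without $W_i$, at the old and new resampled points. Since $\mathbb EW_i^4\le C$, the Efron–Stein and Cauchy–Schwarz inequalities give $\operatorname{Var}R^*=o(n)$. With (2) and (20),
$$\sqrt n(\mathrm{PV}^*-\widehat{\mathrm{PV}})=\sqrt n\bigl(V_n^*(z)-V_n(z)\bigr)+c_n+o_P(1),$$
where $c_n=\sqrt n\,\mathbb E(\mathrm{PV}^*-\widehat{\mathrm{PV}})\in[0,0.97\beta+o(1)]$.

The bootstrap law of the left side is therefore asymptotically $N(c_n,\tau^2)$, and the bias parameter of the BCa interval is $-c_n/\tau+o_P(1)$. Let $\zeta$ be the $1-\alpha/2$ standard normal quantile. The endpoints of the interval are
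$$\widehat{\mathrm{PV}}+\bigl(-c_n\pm\tau\zeta+o_P(1)\bigr)/\sqrt n.$$
By (2), its coverage is $\mathbb P(|N(\beta-c_n,\tau^2)|\le\tau\zeta)+o(1)$. This tends to $1-\alpha$ if $\beta=0$. If $\beta>0$, then $\beta-c_n\ge0.03\beta-o(1)$, and the coverage stays bounded away from $1-\alpha$. ∎

**Proof of Lemma 13.** For nonnegative weights define
$$F(w,w')=\max_{(A,B)}\Bigl\{\sum_iw_i1_A(X_i)+\sum_iw'_i1_B(Y_i)\Bigr\}.$$
This function is convex and positively homogeneous, hence subadditive. We have $n(1+\mathrm{PV}^*)=F(W,W')$, where $W,W'$ are the resampling multiplicities. Jensen's inequality gives the lower bound.

Let $f(a,b)$ be the expected independence number for $a$ red and $b$ blue points. Suppose that $N,N'$ are counts with mean $m$ and variance at most $m$. We claim that
$$\mathbb Ef(N,N')\le(1+\mathrm{PV})m+(\beta+r(m))m^{1-\gamma},\tag{21}$$
where $r$ is bounded and tends to zero at infinity.

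For $m\le1$, use $f(a,b)\le a+b$. Otherwise, (20) gives the bound for $f(\lfloor m\rfloor,\lfloor m\rfloor)$. Since $f$ is $1$-Lipschitz in each argument, random counts add $O(\sqrt m)$, which suffices for $d\ge4$.

For $d\le3$, the increment $f(a+1,b)-f(a,b)$ is at least the expected $P$-mass of the red set of a saturated maximizer for sizes $(a,b)$. By exchangeability, it is at most the expected fraction of red points in a maximizer for sizes $(a+1,b)$. By uniqueness, both tend to $P(A)$ as $a,b\to\infty$ with $a/b\to1$. Increments in $b$ likewise tend to $Q(B)$. The fluctuations of $N$ and $N'$ thus contribute a linear term of mean zero plus $o(\sqrt m)$. This proves (21).

Now write
$$W_i=\min(W_i,3)+\sum_{j\ge4}1\{W_i\ge j\}.$$
Replace $\min(W_i,3)$ by three times a Bernoulli variable with conditional mean $\min(W_i,3)/3$, independently over $i$. Do the same for $W'$. Subadditivity and Jensen's inequality give
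$$\mathbb EF(W,W')\le3\,\mathbb Ef(N_3,N_3')+\sum_{j\ge4}\mathbb Ef(N_j,N_j').$$
Here $N_3$ counts the Bernoulli successes and $N_j=\#\{i:W_i\ge j\}$ for $j\ge4$. Multinomial counts are negatively associated, so each $N_j$ has variance at most its mean $n\pi_j$. Also $3\pi_3+\sum_{j\ge4}\pi_j=1$ and $\pi_3\le\frac13$. For $j\ge4$, $\pi_j\le1/j!$ and $\pi_j\to\mathbb P(\mathrm{Poi}(1)\ge j)$.

By (21), dominated convergence and $\gamma\le\frac12$,
$$\limsup_n\,n^\gamma(\mathbb E\,\mathrm{PV}^*-\mathrm{PV})\le\beta\Bigl(\sqrt3+\sum_{j\ge4}\sqrt{\mathbb P(\mathrm{Poi}(1)\ge j)}\Bigr).$$
The series is $0.1378+0.0605+0.0244+0.0091+\cdots<0.237$, so the bracket is less than $1.97$. Subtract (20). ∎

**Proof of Corollary 6.** Apply Theorem 4 at sizes $n$ and $n/2$. The terms $\beta n^{-\gamma}$ and $\beta(n/2)^{-\gamma}$ cancel in $\widetilde{\mathrm{PV}}$, which proves the claim for $d\ge4$.

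For $d=3$, the linear terms in (2) for the two halves average to $G_n(z)$. Hence $\widetilde{\mathrm{PV}}-\mathrm{PV}=G_n(z)+o_P(n^{-1/2})$, and $\sqrt n\,G_n(z)$ converges in law to $N(0,\tau^2)$. Finally, $\hat\tau\to\tau$ in probability, because every saturated maximizer of $V_n$ approaches $z$ in $\Delta$ and the law of large numbers holds uniformly. ∎
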